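# Generalization in GCNs with a Learned Graph: Spectral Continuity Breaks the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) are thought to need less data than fully connected networks (FCNNs) because they are handed the graph. We prove that an exponential advantage survives when the graph on $n$ nodes is unknown and all its edge weights are trained together with the filters. Suppose the frequency responses have modulus of continuity $\omega$. At any fixed depth and width, the worst-case generalization error from $N\le n/\ln n$ bounded signals has exact order $\omega\big(1/\ln(e+N/\ln n)\big)$, and no learning rule does better. Hence $\Theta(\ln n)$ signals are necessary and sufficient for a fixed small error, and this remains true with unlimited taps and channels. One jump inside the frequency range raises the requirement to $\Omega(n)$, as for an FCNN. For Lipschitz filters we also obtain the rate $\tilde\Theta(\sqrt{n/N})$ when $N\ge n$. For Gaussian signals we determine the minimax risk up to constants.

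## 1 Introduction

A GCN (Defferrard et al., 2016; Kipf & Welling, 2017) builds its layers from functions of one graph shift operator. In many applications no graph is supplied, and it is learned from the data (Henaff et al., 2015; Franceschi et al., 2019). The model then has about as many free weights as a dense layer, and it is unclear whether any statistical advantage over an FCNN remains.

Generalization theory mostly takes the graph as given, either as part of each input (Garg et al., 2020; Levie, 2023) or as a fixed domain (Chen et al., 2026; Martirosyan et al., 2026). Our starting point is *A Spectral Characterization of Generalization in GCN*, cited as [SC]. By covering frequency responses instead of filter coefficients, it obtains the rate $\tilde O(\sqrt{Ln/N})$ at depth $L$, and it states size-free rates under spectral regularity. The method needs a fixed Fourier basis, and [SC] leaves learned shift operators open.

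There are thus two candidate explanations for the sample efficiency of GCNs: knowledge of the graph and regularity of the filters. We remove the first and determine what the second achieves alone.

**Paper contributions.**

**(i).** We characterize the generalization error with a learned graph by the modulus of continuity of the filters. The lower bound applies to every learning rule (Theorem 1).

**(ii).** We prove a dichotomy. Equicontinuous filters need $O(\ln n)$ signals, while a failure of equicontinuity at an interior frequency forces $\Omega(n)$ (Corollaries 1 and 2).

**(iii).** For Lipschitz filters, the rate $\sqrt{n/N}$ of [SC] persists when the graph is learned, and it is optimal up to logarithms (Theorem 2).

**(iv).** For Gaussian signals and $s$-Hölder filters, the minimax squared error has order $(\ln n/N)^{s/(1+s)}$ (Theorem 3).

Section 2 sets up the problem and reviews earlier methods. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

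**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ are universal unless subscripted, and may change from line to line. Throughout, $n$ exceeds a universal constant.

## 2 Problem Formulation

The admissible shift operators are
$$\mathcal S_n=\{S\in\mathbb R^{n\times n}: S=S^\top,\ S_{uv}\ge0,\ \|S\|\le1\}.$$
This set contains the normalized adjacency matrix of every undirected graph with nonnegative weights. No sparsity or degree condition is imposed.

**GCNs with a learned graph.** A filter is a matrix-valued function $H$ on $[-1,1]$. If $S=\sum_\lambda\lambda P_\lambda$ is the spectral decomposition, put $H(S)=\sum_\lambda P_\lambda\otimes H(\lambda)$. A network of depth $L$ computes
$$z^0=x,\qquad z^l=\sigma_l\big(H_l(S)z^{l-1}\big)\in\mathbb R^n\otimes\mathbb R^{W_l},\qquad \Phi(x)=z^L. \tag{1}$$
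Here $\sigma_l$ is the ReLU for $l<L$ and the identity for $l=L$. The channel counts satisfy $W_0=W_L=1$ and $W_l\le W$. The value $W=\infty$ allows arbitrary finite widths.

We also allow the graph to vary with the signal. An *attention gate* is a symmetric function $\varphi:[-1,1]^2\to[0,1]$ that is 1-Lipschitz in the sup norm. The gated network uses the shift with entries $S_{uv}\varphi(x_u,x_v)$, which again lies in $\mathcal S_n$.

**Statistical learning problem.** The learner sees $N$ independent pairs $(x,y)$ from a law $\mu$. Write $\mu_N$ for their empirical law and
$$\mathcal R_\nu(f)=\mathbb E_{(x,y)\sim\nu}\,\frac1n\sum_{v=1}^n\ell(f(x)_v,y_v).$$
For a class of networks, define the worst-case generalization error and the minimax excess risk by
$$\mathsf G=\sup_\mu\mathbb E\sup_\Phi|\mathcal R_\mu(\Phi)-\mathcal R_{\mu_N}(\Phi)|,\qquad 
\mathsf M=\inf_{\hat f}\sup_\mu\Big[\mathbb E\mathcal R_\mu(\hat f)-\inf_\Phi\mathcal R_\mu(\Phi)\Big].$$
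The rule $\hat f$ need not output a network. Empirical risk minimization gives $\mathsf M\le2\mathsf G$.

**Existing approaches to generalization theory.**

- *Counting edges.* Treating each edge weight as a parameter gives sample complexity $\tilde O(n^2)$. Pasechnyuk-Vilensky & Takáč (2025) bound the complexity of a latent-graph model by its number of active edges, which helps when the learned graph is sparse.
- *Spectral norms.* The bound of Bartlett et al. (2017) also has order $n^2$ for layers of full stable rank. Spectral norms alone do not give size-free bounds for ReLU FCNNs (Vardi et al., 2022).
- *Row sums.* Networks whose weight rows have bounded $\ell_1$ norm have complexity polylogarithmic in the input dimension (Bartlett, 1998). This is the closest precedent for our upper bound.

**Limitations of prior approaches.** Continuity of a filter does not bound its row sums. The hub of a normalized star already has row sum $\sqrt{n-1}$. Moreover, our lower bound rules out a rate of $\sqrt{\ln n/N}$ even on graphs of bounded degree.

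## 3 Main Results

### 3.1 Standing Assumptions

**Assumption 1.** *The law $\mu$ is supported on $[-1,1]^n\times[-1,1]^n$. The loss is 1-Lipschitz in its first argument, and $|\ell(0,\cdot)|\le1$.*

Coordinates may be arbitrarily dependent. Upper bounds hold for every such loss, including the hinge and logistic losses. All lower bounds on $\mathsf M$ are for the absolute loss.

**Assumption 2.** *The function $\omega:(0,\infty)\to(0,\infty)$ is concave and nondecreasing, with $\omega(1)=1$. Every filter is continuous and satisfies*
$$\|H(\lambda)\|\le1,\qquad \|H(\lambda)-H(\lambda')\|\le\omega(|\lambda-\lambda'|)\quad(\lambda\ne\lambda').$$

The choice $\omega(t)=t^s$, $0<s\le1$, gives Hölder filters, and $\omega\equiv1$ imposes no equicontinuity. The number of taps is unrestricted. Concavity gives two inequalities that we use throughout:
$$\omega(at)\le\max\{1,a\}\,\omega(t),\qquad \omega(t)\ge\min\{t,1\}.$$

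Let $\mathscr F$ be the class of networks (1), with $S\in\mathcal S_n$ and all filters trainable. Let $\mathscr F^{\rm att}\supseteq\mathscr F$ be the class in which the gate is trainable too.

### 3.2 A Sharp Generalization Bound for Learned Graphs

**Theorem 1.** *Under Assumptions 1 and 2, put*
$$\kappa=\min\Big\{\frac N{\ln n},\ \max\Big\{\frac N{W^2},\ \ln N\Big\}\Big\}.$$
*Both $\mathscr F$ and $\mathscr F^{\rm att}$ satisfy*
$$\mathsf G\le CL^3\,\omega\Big(\frac1{\ln(e+\kappa)}\Big). \tag{2}$$
*If $N\le n/\ln n$, then for all $L,W\ge1$ they also satisfy*
$$\mathsf M\ge c\,\omega\Big(\frac1{\ln(e+N/\ln n)}\Big). \tag{3}$$

**Remarks.** For fixed $L$ and $W$, the bounds agree up to constants. They agree up to a factor $CL^3$ whenever $W\le N^{1/3}$, and for every $W\le\infty$ whenever $N\le\ln n\,\ln\ln n$. By McDiarmid's inequality, adding $\sqrt{8\ln(1/\delta)/N}$ turns (2) into a bound with probability $1-\delta$. The lower bound holds even if the filters are revealed and each node has at most six neighbours.

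**Proof outline.** For (2), we replace each filter by a polynomial of degree $k$, at cost $\omega(1/k)$. After a node-dependent rescaling that absorbs hubs, each layer averages over random walks. Sampling these walks leaves functions of only $e^{O(L^2k)}$ input coordinates, and naming a coordinate costs $\ln n$. The sampling is Maurey's method, as in Barron & Klusowski (2018). A similar use of polynomials and walks gives the $e^{\Theta(1/\varepsilon)}$ cost of estimating a graph's spectrum from random walks (Cohen-Steiner et al., 2018; Jin et al., 2023).

For (3), we wire a lookup table into the graph, between two fast Walsh transforms. A filter that oscillates at scale $1/k$ reads any one of about $2^k\ln n$ stored bits and displays it on a constant fraction of the nodes. The wiring adapts the circuit clock of Feynman (1985), in the cyclic form of Janzing & Wocjan (2007). Negative weights are removed by doubling the nodes, as in Jordan et al. (2010).

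**Limitations.** The results are statistical and do not provide an efficient training algorithm. We do not claim optimal dependence on depth, or sharpness at unlimited width outside the range above. Directed shifts, including softmax attention, are not covered.

### 3.3 Escaping the Curse of Dimensionality Without the Graph

Let $N_\varepsilon$ be the least $N$ for which $\mathsf M\le\varepsilon$.

**Corollary 1.** *Fix $L$, any $W\le\infty$, and a sufficiently small $\varepsilon>0$. If $\omega(0+)=0$, then $N_\varepsilon=\Theta(\ln n)$. For $\omega(t)=t^s$ and all large $n$,*
$$\exp\big((c/\varepsilon)^{1/s}\big)\ln n\ \le\ N_\varepsilon\ \le\ \exp\big((CL^3/\varepsilon)^{1/s}\big)\ln n.$$

Thus edges, taps and channels may all be unrestricted at once. The next result replaces Assumption 2 by an arbitrary family of filters.

**Corollary 2.** *Let $\mathcal H$ be any set of functions $[-1,1]\to[-1,1]$ containing the constant $1$. Consider single-channel networks of fixed depth, with filters in $\mathcal H$ and a learned $S\in\mathcal S_n$.*

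1. *If $\mathcal H$ is equicontinuous on $[-1,1]$, then $N_\varepsilon=O(\ln n)$ for every $\varepsilon>0$.*
2. *If $\mathcal H$ is not equicontinuous at some point of $(-1,1)$, then $N_\varepsilon>n$ for some $\varepsilon>0$ independent of $n$.*

**Remarks.** A single ideal low-pass filter falls under the second case. FCNNs with layer norms at most one contain these networks, so they inherit the lower bound. The endpoints must be excluded there: the indicator of $\{1\}$ sends $S$ to $\lim_j((I+S)/2)^j$, which is again in $\mathcal S_n$.

Once $N$ exceeds $n$, the error decays much faster.

**Theorem 2.** *Under Assumptions 1 and 2, let $W<\infty$ and $N\ge n$. The class $\mathscr F$ satisfies*
$$c\,\omega\Big(\frac1{\ln n}\Big)\sqrt{\frac n{N\ln n}}\ \le\ \mathsf M\ \le\ 2\mathsf G\ \le\ C_{L,W}\,\omega\Big(\sqrt{\frac nN}\Big)\sqrt{\ln n}\,\ln^2\frac{eN}n.$$

**Remarks.** For Lipschitz filters, both sides equal $\sqrt{n/N}$ up to logarithms. For rougher filters a gap remains in this regime. The upper bound comes from spectral sparsification, which gives the set of all graphs a metric entropy nearly linear in $n$.

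For Gaussian signals, a polynomial rate is available already at logarithmic sample sizes. Write $\|f\|_\gamma^2=\mathbb E\|f(x)\|^2$ for $x\sim N(0,I_n)$.

**Theorem 3.** *Under Assumption 2, let $W<\infty$. Observe $y_i=\Phi(x_i)+\xi_i$ for $i\le N$, where $\Phi\in\mathscr F$ and all $x_i,\xi_i$ are independent $N(0,I_n)$ vectors. Suppose $\ln n\le N\le c\sqrt n$, and let $\delta_*\in(0,1]$ solve $\delta_*\omega(\delta_*)=\sqrt{\ln n/N}$. Then*
$$c\,\omega(\delta_*)^2\ \le\ \inf_{\hat f}\sup_{\Phi\in\mathscr F}\frac1n\mathbb E\|\hat f-\Phi\|_\gamma^2\ \le\ C_{L,W}\,\omega(\delta_*)^2.$$
*For $\omega(t)=t^s$, this rate is $(\ln n/N)^{s/(1+s)}$.*

**Remarks.** For $s=1$ this is the rate of linear regression over an $\ell_1$ ball (Raskutti et al., 2011). Passing to a deep network with arbitrary Lipschitz filters costs only a constant factor.

**Comparison with state-of-the-art bounds.** Table 1 gives the dependence on $n$ at fixed accuracy, depth and width. To our knowledge, no earlier bound for deep spectral GCNs with an unrestricted learned graph is sublinear in $n$.

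*Table 1: Number of training signals.*

| Model | Work | Signals |
|---|---|---|
| GCN, given graph, bounded filters | [SC] | $\tilde O(n)$ |
| GCN, learned graph | Parameter counting | $\tilde O(n^2)$ |
| FCNN, bounded spectral norms | Corollary 2 | $\Omega(n)$ |
| GCN, learned graph, filter with an interior jump | Corollary 2 | $\Omega(n)$ |
| GCN, learned graph, $\omega(0+)=0$ | Corollary 1 | $\boldsymbol{\Theta(\ln n)}$ |

## 4 Conclusions

At fixed accuracy, a GCN with equicontinuous filters can learn its graph from logarithmically many signals. Without equicontinuity, even one layer can need linearly many. The modulus of continuity fixes the optimal error in the regimes of Theorems 1 and 3. Whether efficient training can attain these rates remains open.

## A Appendix

We use standard forms of Hoeffding's maximal inequality, Gaussian concentration, the Gaussian Poincaré inequality and volumetric covering bounds (Wainwright, 2019).

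### A.1 Reduction to Short Filters

All layers have norm at most one, so $\|\Phi(x)\|\le\|x\|$. Under Assumption 1, the node-averaged loss therefore lies in $[-2,2]$.

Suppose each layer matrix is replaced by a matrix of norm at most one within distance $\eta$. By telescoping, the output changes by at most $L\eta\|x\|$. By Cauchy–Schwarz, the node-averaged loss changes by at most $L\eta$. This applies to each $x$ separately, so it also covers gated networks.

**Lemma 1.** *For every filter $H$ and integer $k\ge1$, there is a matrix polynomial $Q(\lambda)=\sum_{j=0}^kQ_j\lambda^j$ with $\|Q_j\|\le3^k$ such that $\|Q\|\le1$ and $\|H-Q\|\le C\omega(1/k)$ on $[-1,1]$.*

*Proof.* Jackson's kernel is an even, nonnegative trigonometric polynomial $J$ of degree at most $k$, with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi|t|J(t)\,dt\le C/k$ (DeVore & Lorentz, 1993, Ch. 7). Define
$$Q(\cos\theta)=\int_{-\pi}^\pi H(\cos(\theta-t))J(t)\,dt.$$
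Then $\|Q\|\le1$, and the error bound follows from $\omega(|t|)\le(1+k|t|)\omega(1/k)$.

The maximum principle gives $\|Q((w+w^{-1})/2)\|\le|w|^k$ for $|w|\ge1$. Every point of the unit circle equals $(w+w^{-1})/2$ for some $1\le|w|\le1+\sqrt2$. Cauchy's estimate now gives $\|Q_j\|\le3^k$. ∎

### A.2 Proof of the Upper Bound in Theorem 1

It suffices to treat $\mathscr F^{\rm att}$. Fix $k\ge1$. At cost $CL\omega(1/k)$ in $\mathsf G$, replace all filters by the polynomials of Lemma 1. Let $\bar Q_{l,j}$ be the $j$th coefficient in layer $l$, divided by $3^k$. Set
$$D=6^{kL},\qquad m=(kD)^2,\qquad \eta=\frac1{kD},\qquad K=2(k+1)m^L.$$

**(I) Rescaling the nodes.** Define $w^0=\mathbf 1$ and $w^l=3^k\sum_{j=0}^kS^jw^{l-1}$. All entries of $w^l$ are at least one. Since $\|S\|\le1$ and $3^k(k+1)\le6^k$, we have $\|w^L\|\le D\sqrt n$. Hence
$$1\le w_v^L\le D\sqrt n,\qquad \frac1n\sum_vw_v^L\le D. \tag{4}$$

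For a walk $\pi=(v_0,\dots,v_j)$, write $|\pi|=j$ and $u(\pi)=v_j$. Put
$$S_\pi=\prod_{i=1}^jS_{v_{i-1}v_i},\qquad \varphi_\pi(x)=\prod_{i=1}^j\varphi(x_{v_{i-1}},x_{v_i}).$$
The numbers $p_v^l(\pi)=3^kS_\pi w^{l-1}_{u(\pi)}/w_v^l$ form a probability distribution on walks from $v$ of length at most $k$. This distribution does not depend on $x$.

By positive homogeneity of $\sigma_l$, the rescaled features $\zeta_v^l=z_v^l/w_v^l$ satisfy
$$\zeta_v^l=\sigma_l\Big(\mathbb E_{\pi\sim p_v^l}\big[\varphi_\pi(x)\,\bar Q_{l,|\pi|}\,\zeta_{u(\pi)}^{l-1}\big]\Big). \tag{5}$$
By induction, $\|\zeta_v^l\|\le1$.

**(II) Sampling walks.** Define $\hat\zeta_v^l$ recursively, starting from $\hat\zeta_v^0=x_v$. Replace the expectation in (5) by an average over $m$ independent walks, and use a fresh copy of $\hat\zeta^{l-1}$ at each endpoint.

An average of $m$ i.i.d. vectors of Euclidean norm at most one has expected distance at most $m^{-1/2}$ from its mean, in any dimension. Induction gives
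$$\mathbb E\|\hat\zeta_v^l(x)-\zeta_v^l(x)\|\le l/\sqrt m\qquad\text{for every }x. \tag{6}$$

The recursion for $\hat\zeta_v^L$ uses at most $2m^L$ walks. Allotting $k+1$ arguments to each walk, we can write
$$\hat\zeta_v^L(x)=G(x_{u_1},\dots,x_{u_K}),\qquad G:[-1,1]^K\to[-1,1].$$
Each layer adds at most $k$ to the Lipschitz constant in the sup norm, so $G$ is $(1+kL)$-Lipschitz. The function $G$ is determined by the walk lengths, the matrices $\bar Q_{l,j}$ and the gate. The graph only affects the distribution of the lengths and of the indices $u_i$.

**(III) Covering the local functions.** Let $E$ be the logarithm of the sup-norm $\eta$-covering number of all possible $G$. We bound it in two ways.

First, round the values on a grid of cubes of side at most $\eta/\Lambda$. For $\Lambda\ge1$, this shows that the $\Lambda$-Lipschitz functions $[-1,1]^K\to[-1,1]$ have entropy at most $(3\Lambda/\eta)^{K+1}$. This bound does not involve $W$.

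Second, if $W<\infty$, pad all hidden widths to $W$ with zeros. There are at most $e^K$ choices of walk lengths. Approximating each matrix within $\eta/(2L)$ and the gate within $\eta/(2kL)$ changes $G$ by at most $\eta$. The volumetric bound for the matrices and the grid bound for the gate give
$$E\le K+L(k+1)W^2\ln(1+4L/\eta)+(6kL/\eta)^3.$$

Since $K\le e^{CL^2k}$, the two estimates yield
$$E\le\min\big\{e^{CL^2k}W^2,\ \exp(e^{CL^2k})\big\}. \tag{7}$$

**(IV) Uniform deviation.** Consider all functions
$$\psi(x,y)=w^{-1}\ell\big(wG(x_{u_1},\dots,x_{u_K}),y_v\big),\qquad 1\le w\le D\sqrt n,$$
as $G$, $w$, $v$ and the $u_i$ vary. They are bounded by $2$, and they are 1-Lipschitz in $G$ and 3-Lipschitz in $w$. They therefore have a sup-norm $4\eta$-net of log-size at most
$$E+(K+1)\ln n+\ln(D\sqrt n/\eta)\le E+CK\ln n.$$
Put $Z=\sup_\psi|\mathbb E_\mu\psi-\mathbb E_{\mu_N}\psi|$. Hoeffding's maximal inequality gives
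$$\mathbb EZ\le8\eta+C\sqrt{(E+K\ln n)/N}.$$

By (6), the loss of any network at node $v$ is uniformly within $w_v^LL/\sqrt m$ of $w_v^L$ times an average of functions $\psi$. By (4), the network's generalization error is at most $D(2L/\sqrt m+Z)$. Since $1/k\le\omega(1/k)$, we obtain
$$\mathsf G\le CL\omega(1/k)+CD\sqrt{(E+K\ln n)/N}. \tag{8}$$

**(V) Choosing the degree.** By (7), there is a universal $a\ge1$ such that, with $X=e^{aL^2k}$,
$$k^2D^2(E+K\ln n)\le X\ln n+\min\{XW^2,e^X\}.$$
If $X\le\kappa$, the right side is at most $2N$, and the last term of (8) is at most $C/k$.

When $\kappa\ge e^{aL^2}$, take $k=\lfloor\ln\kappa/(aL^2)\rfloor$. Then $1/k\le CL^2/\ln(e+\kappa)$, and (2) follows. Otherwise $\omega(1/\ln(e+\kappa))\ge c/L^2$, and (2) follows from $\mathsf G\le4$. ∎

### A.3 Proof of the Lower Bounds in Theorems 1 and 2

Enlarging a class can only increase $\mathsf M$, so it suffices to use single-channel networks without gates. We begin with a form of Assouad's argument.

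**Lemma 2.** *Let $x_1,\dots,x_P\in[-1,1]^n$ be distinct, and let $y_i^\pm\in[-1,1]^n$ satisfy $\|y_i^+-y_i^-\|_1\ge\rho n$. Suppose that for every $b\in\{\pm\}^P$, some network $\Phi_b$ in the class satisfies $\Phi_b(x_i)=y_i^{b_i}$ for all $i$. Then $\mathsf M\ge c\rho\min\{1,\sqrt{P/N}\}$.*

*Proof.* Put $\beta=\min\{1/2,\sqrt{P/(8N)}\}$. Under $\mu_b$, draw $x_i$ uniformly. Label it $y_i^{b_i}$ with probability $(1+\beta)/2$ and $y_i^{-b_i}$ otherwise. The triangle inequality gives
$$\mathcal R_{\mu_b}(f)-\mathcal R_{\mu_b}(\Phi_b)\ge\frac\beta{nP}\sum_i\|f(x_i)-y_i^{b_i}\|_1.$$

If $b$ and $b'$ differ only at $i$, the two sample laws have KL divergence at most $4N\beta^2/P\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the two expected $\ell_1$ errors at $x_i$ therefore sum to at least $\rho n/2$. Averaging over $b$ gives $\mathsf M\ge\beta\rho/4$. ∎

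**Lemma 3.** *Let $2q\le n$, and write $\bar f=(f,-f,0)\in\mathbb R^n$ for $f\in\mathbb R^q$. Let $M$ be a symmetric $q\times q$ matrix with absolute row sums at most one. There is a stochastic $S\in\mathcal S_n$ on which every network with scalar filters $(h,1,\dots,1)$ satisfies*
$$\Phi(\bar f)=\sigma_1\big(\overline{h(M)f}\big).$$
*Moreover, $\|\sigma_1(\bar g)-\sigma_1(\bar g')\|_1\ge\|g-g'\|_1$ for all $g,g'\in\mathbb R^q$.*

*Proof.* Let $R$ be diagonal with $R_{uu}=1-\sum_v|M_{uv}|$. Put $M^\pm=\max\{\pm M,0\}+R/2$, with the maximum taken entrywise, and let
$$S=\begin{pmatrix}M^+&M^-\\M^-&M^+\end{pmatrix}\oplus I_{n-2q}.$$
This matrix is symmetric and stochastic, and $S\bar f=\overline{Mf}$. Thus $h(S)\bar f=\overline{h(M)f}$, and the later layers change nothing. The last claim follows from $t=\max\{t,0\}-\max\{-t,0\}$. ∎

**Lemma 4.** *Let $k\ge1$, and let $r$ be the largest integer with $2(6k+1)2^{k+r}\le n$. If $r\ge1$, then*
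$$\mathsf M\ge c\,\omega(1/k)\min\Big\{1,\sqrt{r2^k/N}\Big\}.$$

*Proof.* **(I) The lookup table.** Work with real functions of $(p,p')\in\mathbb F_2^k\times\mathbb F_2^r$. Let $F_i$ apply the matrix $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $i$th bit of $p$. The $F_i$ commute, and $F=F_1\cdots F_k$ satisfies $F^2=I$.

For an arbitrary table $\theta:\mathbb F_2^k\to\mathbb F_2^r$, define the permutation operator
$$(O_\theta g)(p,p')=g(p,p'+\theta(p)).$$
For $a\in\mathbb F_2^k$ and $1\le j\le r$, let $\chi_{a,j}(p,p')=(-1)^{a\cdot p+p'_j}$. Since $F\chi_{a,j}=2^{k/2}\mathbf 1\{p=a\}(-1)^{p'_j}$, we have
$$FO_\theta F\,\chi_{a,j}=(-1)^{\theta(a)_j}\chi_{a,j}. \tag{9}$$

**(II) The graph.** Put $\tau=6k+1$ and
$$(U_1,\dots,U_\tau)=(\underbrace{I,\dots,I}_{4k},F_1,\dots,F_k,O_\theta,F_1,\dots,F_k).$$
Let $(\mathbf e_t)$ be the standard basis indexed by $\mathbb Z_\tau$. Define an orthogonal matrix by
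$$U(\mathbf e_{t-1}\otimes g)=\mathbf e_t\otimes U_tg,\qquad t=1,\dots,\tau.$$
The symmetric matrix $M_\theta=(U+U^{-1})/4$ has dimension $q=\tau2^{k+r}$. Each row has at most four nonzero entries and absolute sum at most $\sqrt2/2$. Lemma 3 turns it into a graph with at most six nonzero entries per row.

**(III) The signals.** Put
$$f_{a,j}=\sum_{i=0}^{k-1}\mathbf e_{4i+2}\otimes\chi_{a,j}.$$
Starting from any position $0,\dots,4k$, one full turn of the cycle applies $FO_\theta F$. By (9),
$$U^{\tau}f_{a,j}=U^{-\tau}f_{a,j}=(-1)^{\theta(a)_j}f_{a,j}. \tag{10}$$

Also define
$$g_{a,j}=(I-4M_\theta^2)f_{a,j}=\tfrac14(2I-U^2-U^{-2})f_{a,j}.$$
Two steps from the support of $f_{a,j}$, in either direction, meet only identity matrices. Hence $g_{a,j}$ does not depend on $\theta$. Its entries lie in $[-1,1]$, and it equals $f_{a,j}/2$ on the support of $f_{a,j}$. Maximality of $r$ gives $n<28k2^{k+r}$, so
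$$\|g_{a,j}\|_1\ge\tfrac12k2^{k+r}\ge n/56.$$

**(IV) The filter.** Let $T_\tau$ be the Chebyshev polynomial of degree $\tau$. Define $\phi(t)=(1-t^2)T_\tau(t)$ on $[-1,1]$, and $\phi=0$ elsewhere. Then $|\phi|\le1$. Since $\sqrt{1-t^2}\,|T_\tau'(t)|\le\tau$, the function $\phi$ is $(\tau+2)$-Lipschitz. Set
$$\alpha=\tfrac12\,\omega\Big(\frac1{\tau+2}\Big),\qquad h(\lambda)=\alpha\,\phi(2\lambda).$$
This filter satisfies Assumption 2, because
$$|h(\lambda)-h(\lambda')|\le2\alpha\min\{1,(\tau+2)|\lambda-\lambda'|\}\le\omega(|\lambda-\lambda'|).$$

The spectrum of $2M_\theta$ lies in $[-1,1]$, and $T_\tau(2M_\theta)=(U^\tau+U^{-\tau})/2$. By (10),
$$h(M_\theta)f_{a,j}=(-1)^{\theta(a)_j}\alpha\,g_{a,j}.$$
These $r2^k$ signs can be chosen freely. By Lemma 3, the signals $\bar f_{a,j}$ satisfy Lemma 2 with $P=r2^k$ and $\rho=\alpha/28\ge c\,\omega(1/k)$. ∎

**Completing the lower bounds.** If $N\le\sqrt n$, take $k=\lceil\log_2(e+N/\ln n)\rceil$. Then $r\ge c\ln n$ and $r2^k\ge cN$, so Lemma 4 gives (3).

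If $N>\sqrt n$, take the largest $k$ for which $r\ge1$. Then $k\le\log_2n$ and $2^k\ge cn/\ln n$, so
$$\mathsf M\ge c\,\omega(1/\ln n)\min\Big\{1,\sqrt{n/(N\ln n)}\Big\}.$$
Here $\ln(e+N/\ln n)\ge c\ln n$. This proves the rest of (3) and the lower bound in Theorem 2. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Take $N=\lceil t\ln n\rceil$ with $t$ fixed. For large $n$ we have $\ln N\ge t$, so $\kappa\ge t$ for every $W$. The upper bounds now follow from (2). The lower bounds follow by solving (3) for $N$, using $\omega(u)\ge u$ on $(0,1]$ for a general modulus. ∎

**Corollary 2, part 1.** By compactness, $\mathcal H$ is uniformly equicontinuous. It therefore has a concave, nondecreasing modulus $\omega_0\le2$ with $\omega_0(0+)=0$. The filters $h/2$ satisfy Assumption 2 with
$$\omega(t)=\tfrac12\omega_0(t)+\big(1-\tfrac12\omega_0(1)\big)t.$$
Halving every filter divides the output by $2^L$. Apply (2) to the loss $2^{-L}\ell(2^L\,\cdot\,,\cdot)$, which satisfies Assumption 1.

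**Part 2.** There are $\lambda_0\in(-1,1)$ and $\rho_0>0$ such that $|h(\lambda)-h(\lambda_0)|\ge\rho_0$ for suitable $h\in\mathcal H$ and $\lambda$ arbitrarily close to $\lambda_0$. Let $q$ be the largest power of two with $2q\le n$. Choose $h$ and $\lambda$ so that $|\lambda_0|+|\lambda-\lambda_0|\sqrt q\le1$.

Let $\Pi$ project onto the span of any subset of the $q$ Walsh vectors $\chi\in\{\pm1\}^q$. The matrix $M=\lambda_0I+(\lambda-\lambda_0)\Pi$ satisfies the hypothesis of Lemma 3. Each $h(M)\chi$ equals $h(\lambda)\chi$ or $h(\lambda_0)\chi$, and these choices are free. Lemma 2 applies with $P=q\ge n/4$ and $\rho=\rho_0/4$. It gives $\mathsf M\ge c\rho_0$ for all $N\le n$. ∎

### A.5 Proof of the Upper Bound in Theorem 2

We use two published results.

- **Sparsification** (Batson et al., 2012). Let $\Sigma=\sum_ia_ia_i^\top$ with $a_i\in\mathbb R^n$, and let $0<\epsilon<1$. There are weights $s_i\ge0$, at most $Cn/\epsilon^2$ of them nonzero, such that $(1-\epsilon)\Sigma\preceq\sum_is_ia_ia_i^\top\preceq(1+\epsilon)\Sigma$.
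- **Operator continuity** (Aleksandrov & Peller, 2010, §7). Let $f:\mathbb R\to\mathbb R$ be uniformly continuous with modulus $\omega_f$. If $S,S'$ are self-adjoint and $\|S-S'\|\le\delta$, then $\|f(S)-f(S')\|\le C\delta\int_\delta^\infty\omega_f(t)t^{-2}\,dt$.

**Lemma 5.** *For $0<\delta\le1$, the set $\mathcal S_n$ contains an operator-norm $\delta$-net of log-size at most $Cn\delta^{-2}\ln n$.*

*Proof.* If $\delta<1/n$, the volumetric bound $n^2\ln(3/\delta)$ suffices. Assume $\delta\ge1/n$, and fix $S\in\mathcal S_n$.

The Perron–Frobenius theorem, applied to each connected component, gives a positive vector $p$ with $Sp\le p$ entrywise. For $u<v$, put
$$a_{uv}=\sqrt{S_{uv}}\Big(\sqrt{p_v/p_u}\,\mathbf e_u+\sqrt{p_u/p_v}\,\mathbf e_v\Big),\qquad \Sigma=\sum_{u<v}a_{uv}a_{uv}^\top.$$
The matrices $\Sigma$ and $S$ agree off the diagonal, and both have diagonal entries in $[0,1]$. Thus $\|\Sigma\|\le2$.

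Sparsify $\Sigma$ with $\epsilon=\delta/6$, and add the diagonal matrix $S-\Sigma$. The result is within $2\epsilon$ of $S$. It has at most $Cn/\epsilon^2$ nonzero entries, each bounded by $3$. Rounding them to multiples of $\epsilon/n$ costs at most $\epsilon$ in norm.

There are at most $(Cn^3/\epsilon)^{Cn/\epsilon^2}$ rounded matrices, and their balls of radius $\delta/2$ cover $\mathcal S_n$. Choose one point of $\mathcal S_n$ from each ball that meets it. ∎

For each $S'$ in this net, we now cover the filters by their frequency responses, as in [SC]. A matrix $H(S')$ is determined by at most $n$ matrices of norm at most one. Approximate each of them within $\delta$, staying in the unit ball. Doing this in every layer gives a family $\mathcal A_\delta$ of networks with
$$\ln|\mathcal A_\delta|\le Cn\delta^{-2}\ln n+LnW^2\ln(3/\delta)\le C_{L,W}\,n\delta^{-2}\ln n. \tag{11}$$

Extend each entry of $H$ by constants outside $[-1,1]$. Its modulus is at most $\min\{\omega,2\}$. Operator continuity, applied to each entry, gives
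$$\|H(S)-H(S')\|\le CW\omega(\delta)\ln(e/\delta)\qquad\text{when }\|S-S'\|\le\delta.$$
By §A.1, the family $\mathcal A_\delta$ approximates every node-averaged loss uniformly within $\Delta(\delta)=C_{L,W}\,\omega(\delta)\ln(e/\delta)$.

Put $\delta_j=2^{-j}$, and let $J\ge0$ be the first index with $\delta_J\le\sqrt{n/N}$. Telescope each loss through its approximants at levels $0,\dots,J$. The increment at level $j\ge1$ is bounded by $3\Delta(\delta_j)$, and (11) bounds the number of possible increments. Hoeffding's maximal inequality gives
$$\mathsf G\le2\Delta(\delta_J)+C_{L,W}\sqrt{\frac{n\ln n}N}\sum_{j=0}^J\frac{\Delta(\delta_j)}{\delta_j}.$$
Since $\omega(\delta_j)/\delta_j\le\omega(\delta_J)/\delta_J$ and $\delta_J\ge\frac12\sqrt{n/N}$, the right side is at most $C_{L,W}(J+1)^2\omega(\delta_J)\sqrt{\ln n}$. ∎

### A.6 Proof of Theorem 3

Write $\delta=\delta_*$.

**Upper bound: approximation.** Suppose $\|S-S'\|\le\delta$. Take orthonormal eigenbases with eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$. For each entry $h$ of a filter,
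$$\begin{aligned}\|h(S)-h(S')\|_F^2&=\sum_{i,j}|h(\lambda_i)-h(\lambda_j')|^2\langle v_i,v_j'\rangle^2\\&\le\omega(\delta)^2\big(n+\delta^{-2}\|S-S'\|_F^2\big)\le2n\,\omega(\delta)^2.\end{aligned}$$
Hence, for each $\Phi\in\mathscr F$, some member of $\mathcal A_\delta$ has layer matrices $M_l$ such that $\Gamma_l=H_l(S)-M_l$ satisfies $\|\Gamma_l\|_F\le CW\omega(\delta)\sqrt n$ for all $l$.

The true features $z^{l-1}$ are 1-Lipschitz in $x$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(z^{l-1})\preceq I$, and so
$$\mathbb E\|\Gamma_l(z^{l-1}-\mathbb Ez^{l-1})\|^2\le\|\Gamma_l\|_F^2.$$
The vector $\Gamma_l\mathbb Ez^{l-1}$ has norm at most $2\sqrt n$. Approximate it within $\delta\sqrt n$ by a point $b_l$ of a fixed net of size at most $(5/\delta)^{nW}$.

By telescoping, the network with layers $z\mapsto\sigma_l(M_lz+b_l)$ is within $CLW\omega(\delta)\sqrt n$ of $\Phi$ in $\|\cdot\|_\gamma$. Let $\mathcal A$ be the family of all such networks. Its members are 1-Lipschitz, and $\ln|\mathcal A|\le C_{L,W}\,n\delta^{-2}\ln n$.

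**Upper bound: estimation.** Let $\hat f$ minimize the squared training error over $\mathcal A$. Put $d_f=(\sum_i\|f(x_i)-\Phi(x_i)\|^2)^{1/2}$ and, reading $0/0$ as $0$,
$$Z_1=\max_{f\in\mathcal A}\big|d_f-\sqrt N\|f-\Phi\|_\gamma\big|,\qquad Z_2=\max_{f\in\mathcal A}\frac{|\sum_i\langle\xi_i,f(x_i)-\Phi(x_i)\rangle|}{d_f}.$$
Each $d_f$ is a 2-Lipschitz function of the Gaussian inputs, with root mean square $\sqrt N\|f-\Phi\|_\gamma$. Given the inputs, each ratio with $d_f\neq0$ is the absolute value of a standard Gaussian. Thus $\mathbb EZ_1^2+\mathbb EZ_2^2\le C\ln(e|\mathcal A|)$.

For every $f\in\mathcal A$, optimality gives $d_{\hat f}^2-2Z_2d_{\hat f}\le d_f^2+2Z_2d_f$, and hence $d_{\hat f}\le d_f+2Z_2$. Therefore
$$\|\hat f-\Phi\|_\gamma\le\min_{f\in\mathcal A}\|f-\Phi\|_\gamma+2(Z_1+Z_2)/\sqrt N.$$
The normalized risk is at most $C_{L,W}\big(\omega(\delta)^2+\ln n/(N\delta^2)\big)=2C_{L,W}\,\omega(\delta)^2$.

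**Lower bound: a prior on graphs.** Put $q=2\lfloor n/4\rfloor\ge n/3$ and $d=\lceil2500/\delta^2\rceil$. Since $\delta^{-2}\le N\le c\sqrt n$, we have $d\le\sqrt n$ when $c$ is small.

Let $X$ be the sum of the matrices of $d$ independent uniform permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,q\}$. Set
$$S=\frac1d\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\oplus0\in\mathcal S_n.$$
Expand $\operatorname{tr}(XX^\top)^2$ into $d^4$ words in the permutations. If some index occurs exactly once in a word, the word is a uniform permutation and has expected trace one. There are at most $3d^2$ other words. Hence
$$\mathbb E\operatorname{tr}S^4\le2+6q/d^2\le5n/d^2.$$

Put $\beta=\omega(\delta)/(2\delta)$ and $h(\lambda)=\beta\max\{-\delta,\min\{\lambda,\delta\}\}$. This filter satisfies Assumption 2, and
$$\mathbb E\|\beta^{-1}h(S)-S\|_F^2\le\delta^{-2}\,\mathbb E\operatorname{tr}S^4\le\frac n{500d}. \tag{12}$$
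Let $\Phi$ have filters $(h,1,\dots,1)$. Comparing the sample with pure noise bounds its mutual information with $X$ by
$$\mathcal I\le\tfrac N2\,\mathbb E\|h(S)\|_F^2\le Nn\,\omega(\delta)^2\le\frac{nd\ln n}{2500}.$$

**Lower bound: small balls.** Fix a matrix $Y$, and suppose some possible value $X_0$ of $X$ satisfies $\|X_0-Y\|_F^2\le qd/16$. Any other such $X$ has $\|X-X_0\|_F^2\le qd/4$. At most $qd/4$ of the pairs $(u,\pi_i(u))$ then fall outside the support of $X_0$. So at least half of the $qd/2$ pairs with $u\le q/2$ fall inside it.

Reveal these pairs one at a time. Each falls inside with conditional probability at most $2d/q$. A union bound gives
$$p_0:=\sup_Y\Pr\big(\|X-Y\|_F^2\le qd/16\big)\le2^{qd/2}(2d/q)^{qd/4}\le e^{-nd\ln n/48}.$$
By Fano's inequality in its data-processing form, every estimator $\hat X$ satisfies
$$\Pr\big(\|\hat X-X\|_F^2\le qd/16\big)\le\frac{\mathcal I+\ln2}{\ln(1/p_0)}\le\frac12.$$
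Every estimator of $S$ therefore has mean squared Frobenius error at least $q/(32d)\ge n/(100d)$. By (12) and the triangle inequality in $L^2$, every estimator $\hat B$ of $h(S)$ satisfies
$$\mathbb E\|\hat B-h(S)\|_F^2\ge\frac{\beta^2n}{400d}\ge c\,n\,\omega(\delta)^2. \tag{13}$$

Finally, project orthogonally onto linear maps in $\|\cdot\|_\gamma$. The projection of $\Phi$ is $h(S)$ if $L=1$. It is $h(S)/2$ if $L\ge2$, because $\max\{t,0\}=(t+|t|)/2$. Projecting any estimator $\hat f$ and rescaling thus gives a matrix $\hat B$ with $\|\hat B-h(S)\|_F\le2\|\hat f-\Phi\|_\gamma$. Together with (13), this proves the lower bound. ∎
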